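\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title[Persistent saddle connections under linear perturbations]{Persistent saddle connections under linear perturbations and submanifolds without Morse--Smale height functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that there are smooth functions none of whose linear perturbations is Morse--Smale.
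Furthermore, every compact submanifold of dimension at least two in a Euclidean space is a $C^{1,\alpha}$ limit, for all $\alpha<1$, of smooth submanifolds on which no height function is Morse--Smale for the induced metric.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many generic properties of smooth mappings can be achieved by linear perturbations alone.
Mather \cite{Mather} proved that almost every linear projection of an arbitrary submanifold of $\R^m$ is transverse to a given modular submanifold of a multijet space.
Ichiki \cite{IchikiG} extended this to linear perturbations of an arbitrary smooth mapping.
In \cite{IchikiR,IchikiM}, he estimated the Hausdorff measures of the exceptional sets for conditions on $1$-jets and on multiple points.
For instance, the linear functions on $\R^m$ which fail to turn a given smooth function into a Morse function form a set of Hausdorff dimension at most $m-1$ (see Proposition~\ref{prop:Morse}).
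The strength of these theorems is that no genericity is assumed of the given submanifold or mapping.

All of them concern jets at finitely many points.
Morse theory uses one more generic property, which is not of this kind: the stable and unstable manifolds of the gradient flow should be transverse.
Smale \cite{Smale} showed that this can be achieved by a small perturbation of the gradient field, and it is the condition under which the Morse complex is defined by counting orbits.
In the most familiar example, a linear perturbation is again enough.
The height function on an upright torus of revolution has orbits joining its two saddles, and these disappear when the torus is tilted (see \cite[Chapter~6]{BH}).
It is therefore natural to ask whether the theorems above extend to Smale's condition.
Is a generic linear perturbation of a smooth function Morse--Smale?
Is a generic height function on a compact submanifold Morse--Smale for the induced metric?
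To our knowledge, these questions have not been decided before.

The purpose of this paper is to show that both answers are negative, and that there may be no good linear function at all.
In every dimension $n\geq2$, we construct smooth functions on $\R^n$ none of whose linear perturbations is Morse--Smale (Theorem~\ref{thm:all}).
In the plane, every closed set occurs locally as the exceptional set, so that no estimate like those of \cite{IchikiR} is possible (Theorem~\ref{thm:closed}).
Finally, every compact submanifold of dimension at least two, in any codimension, can be approximated by smooth submanifolds on which no height function is Morse--Smale (Theorem~\ref{thm:height}).
The approximation holds in $C^{1,\alpha}$ for all $\alpha<1$, and it is impossible in general in $C^2$.

All three results come from one orbit in the plane which joins two saddles and survives every small linear perturbation.
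We first give an explicit function with such an orbit along a spiral, for which the splitting of the separatrices vanishes to first order.
The derivative of the rescaled splitting with respect to the function is a dual Radon transform.
This allows us to remove the splitting exactly, for a whole disc of parameters, by the Nash--Moser theorem.
The idea of keeping a family of orbits by combining a Radon transform with the Nash--Moser theorem is due to Guillemin \cite{Guillemin}, who used it to construct Zoll metrics.
It was developed for minimal hypersurfaces by Ambrozio, Marques and Neves \cite{AMN}.
Those works deform the round sphere, which already has the required property, whereas here the starting point is a solution to first order only.

Section~\ref{sec:main} contains the statements of the main theorems.
Section~\ref{sec:prelim} recalls the Nash--Moser theorem and provides the right inverse which it requires.
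The persistent orbit is constructed in Section~\ref{sec:core}.
The theorems on linear perturbations are deduced in Section~\ref{sec:linear}, and the theorem on height functions in Section~\ref{sec:height}.

\section{The main theorems}\label{sec:main}

Manifolds have no boundary, and smooth means $C^\infty$.
We identify the space $\mathcal{L}(\R^m,\R)$ of linear functions with $\R^m$ by writing
\begin{align*}
\pi_a(x)=a\cdot x\qquad(a\in\R^m).
\end{align*}
The letter $\pi$ without a subscript is the usual number.
Open subsets of Euclidean spaces carry the Euclidean metric unless another one is specified.

Let $F$ be a smooth function on a Riemannian manifold $X$.
For a nondegenerate critical point $p$, let $W^u(p)$ (resp., $W^s(p)$) be the set of points whose orbit under the gradient field of $F$ converges to $p$ as time tends to $-\infty$ (resp., $+\infty$).

\begin{definition}
\begin{enumerate}[(1)]
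\item
The function $F$ is \emph{Morse--Smale} if it is a Morse function and $W^u(p)$ is transverse to $W^s(q)$ for all critical points $p$ and $q$.
\item
A \emph{saddle connection} of $F$ is a nonconstant orbit contained in $W^u(p)\cap W^s(q)$, where $p$ and $q$ are nondegenerate critical points of the same index.
\end{enumerate}
\end{definition}

Along a saddle connection, $W^u(p)$ and $W^s(q)$ have complementary dimensions and a common tangent line.
Hence a function with a saddle connection is not Morse--Smale.
On a surface, a Morse function without saddle connections is Morse--Smale.
Saddle connections are preserved when the function is multiplied by a nonzero constant, or the metric by a positive constant.

For the Morse condition, the following is known.

\begin{proposition}[{\cite[Theorem~5.2 and Remark~5.3]{IchikiR}}]\label{prop:Morse}
Let $V\subset\R^m$ be open, $f:X\to V$ a smooth immersion and $g:V\to\R$ a smooth function.
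The set of $a\in\R^m$ for which $(g+\pi_a)\circ f$ is not a Morse function has Hausdorff dimension at most $m-1$.
\end{proposition}

Its two basic cases are that of linear perturbations, where $f$ is the identity, and that of height functions, where $g=0$.
Our first two theorems deal with the former.

\begin{theorem}\label{thm:all}
Let $V$ be an open subset of $\R^n$ with $n\geq2$, let $g_0:V\to\R$ be smooth, and let $\varepsilon:V\to(0,\infty)$ be continuous.
Then there is a smooth function $g:V\to\R$ with
\begin{align*}
|g-g_0|+\norm{\nabla g-\nabla g_0}<\varepsilon\quad\text{on }V
\end{align*}
such that $g+\pi_a$ has a saddle connection for every $a\in\R^n$ for which $g_0+\pi_a$ has a critical point.
In particular, if $\nabla g_0:V\to\R^n$ is surjective, then no linear perturbation of $g$ is Morse--Smale.
\end{theorem}

\begin{theorem}\label{thm:closed}
Let $B\subset\R^2$ be a closed disc centered at the origin, and let $K$ be any closed subset of $B$.
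Then there is a proper smooth function $g:\R^2\to\R$ such that $g+\pi_a$ is a Morse function for all $a\in B$ and
\begin{align*}
\{a\in B\mid g+\pi_a\text{ is not Morse--Smale}\}=K.
\end{align*}
\end{theorem}

For height functions, the immersion determines both the functions and the metric.
The conclusion is nevertheless the same.

\begin{theorem}\label{thm:height}
Let $X$ be a compact manifold of dimension $n\geq2$, and let $f:X\to\R^m$ be a smooth immersion $($resp., embedding$)$.
Then there are a constant $C$ and, for all sufficiently small $\varepsilon>0$, smooth immersions $($resp., embeddings$)$ $f_\varepsilon:X\to\R^m$ with the following properties.
\begin{enumerate}[$(1)$]
\item
For every $a\in\R^m\setminus\{0\}$, the height function $\pi_a\circ f_\varepsilon$ has a saddle connection for the metric induced by $f_\varepsilon$.
Thus no height function of $f_\varepsilon$ is Morse--Smale.
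\item
We have $\norm{f_\varepsilon-f}_{C^k}\leq C\varepsilon^{2-k}$ for $k=0,1,2$.
Thus $f_\varepsilon\to f$ in $C^{1,\alpha}$ for every $\alpha<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(1)]
\item
By Proposition~\ref{prop:Morse}, the functions in Theorems~\ref{thm:all} and~\ref{thm:height} are Morse functions for almost every $a$.
For these $a$, only Smale's condition fails.
\item
The assumption $n\geq2$ is necessary, since every Morse function on a curve is Morse--Smale.
\item
In Theorem~\ref{thm:height}, convergence in $C^{1,\alpha}$ cannot be replaced by convergence in $C^2$.
Indeed, on a hypersurface which is $C^2$-close to a round sphere, the critical points of a nonzero height function are one nondegenerate maximum and one nondegenerate minimum.
Such a function is Morse--Smale.
\item
The construction uses cutoff functions, and it does not decide the real analytic case.
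Nor does it apply to larger families of perturbations, such as all quadratic functions.
\end{enumerate}
\end{remark}

\begin{example}
The function $g_0(x)=\norm{x}^2$ on $\R^n$ has a surjective gradient, and all of its linear perturbations are Morse--Smale.
By Theorem~\ref{thm:all}, an arbitrarily $C^1$-small change makes all of them fail to be so.
In Theorem~\ref{thm:closed}, the set $K$ may have any Hausdorff dimension in $[0,2]$, or be a Cantor set of positive area.
For the Morse condition in the plane, Proposition~\ref{prop:Morse} excludes every dimension greater than $1$.
\end{example}

\section{Preliminaries for the proofs of the main theorems}\label{sec:prelim}

Let $B_j\subset\R^2$ denote the closed disc of radius $j$ centered at the origin, and set
\begin{align*}
I=[-2,2],\qquad \be(t)=(\cos t,\sin t).
\end{align*}
We write $\norm{\cdot}_k$ for the $C^k$ norm.
Spaces of smooth functions on a compact convex domain, or with support in a fixed compact set, are graded by these norms.

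First, we recall some terminology from \cite[Part~II]{Hamilton}.
A continuous mapping $P$ from an open subset of a graded Fr\'echet space to another such space is \emph{tame} if, near each point, it satisfies $\norm{P(u)}_k\leq C_k(1+\norm{u}_{k+d})$ for all $k$, with $d$ independent of $k$.
It is \emph{smooth tame} if it is smooth and all of its derivatives, including $P$ itself, are tame.
This class is closed under composition.
It contains nonlinear differential operators, composition of functions, inversion of diffeomorphisms, and integration in some of the variables.
We shall invert only mappings which are $C^1$-close to a fixed embedding of codimension zero, and only over a compact subset of the interior of its image.
A cutoff reduces this to the inversion of diffeomorphisms of a torus.
The spaces $\R^2\times C^\infty(B_j)$ are tame Fr\'echet spaces in the sense of \cite{Hamilton}.

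\begin{theorem}[{Nash--Moser; \cite[Part~III, Theorem~1.1.3]{Hamilton}}]\label{thm:NM}
Let $\mathcal{E}$ and $\mathcal{F}$ be tame Fr\'echet spaces, $\mathcal{O}\subset\mathcal{E}$ an open neighborhood of $0$, and $P:\mathcal{O}\to\mathcal{F}$ a smooth tame mapping with $P(0)=0$.
Suppose that the derivatives $DP(u)$ have linear right inverses which form a smooth tame mapping $\mathcal{O}\times\mathcal{F}\to\mathcal{E}$.
Then $P$ has a smooth tame right inverse which is defined near $0$ and sends $0$ to $0$.
\end{theorem}

We also need the tameness of solutions of ordinary differential equations.

\begin{lemma}\label{lem:ode}
For $\Lambda\in C^\infty(I\times[-6,6]\times B_4)$ and $Y_0\in C^\infty(B_4)$, consider
\begin{align*}
\partial_tY(t,b)=\Lambda(t,Y(t,b),b),\qquad Y(-2,b)=Y_0(b).
\end{align*}
On the open set of pairs $(\Lambda,Y_0)$ for which the solution exists on $I\times B_4$ and satisfies $|Y|<6$, the solution is a smooth tame function of $(\Lambda,Y_0)$.
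Its derivative in the direction $(\dot\Lambda,\dot Y_0)$ is
\begin{align}\label{eq:variation}
\dot Y(t,b)=E(t,-2,b)\dot Y_0(b)+\int_{-2}^tE(t,s,b)\,\dot\Lambda(s,Y(s,b),b)\,ds,
\end{align}
where $E(t,s,b)=\exp\int_s^t\partial_Y\Lambda(s',Y(s',b),b)\,ds'$.
\end{lemma}

\begin{proof}
Continuity and \eqref{eq:variation} are standard.
Near a given pair, $\norm{\Lambda}_1$ and $\norm{Y}_1$ are bounded.
The tame estimate for compositions therefore gives
\begin{align*}
\norm{\partial_tY(t,\cdot)}_k&\leq C_k(1+\norm{\Lambda}_k+\norm{Y(t,\cdot)}_k),\\
\norm{\partial_tY}_{k-1}&\leq C_k(1+\norm{\Lambda}_{k-1}+\norm{Y}_{k-1}).
\end{align*}
By the first inequality and Gronwall's lemma, the derivatives of $Y$ in $b$ of order at most $k$ are bounded by $C_k(1+\norm{\Lambda}_k+\norm{Y_0}_k)$.
By the second inequality and induction on $k$, a bound of the same form holds for $\norm{Y}_k$.
Thus $Y$ is tame.
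Since \eqref{eq:variation} is obtained from $Y$ and the data by smooth tame operations, all higher derivatives exist and are tame by induction.
\end{proof}

Next, we consider a class of singular integral operators.
Let $\cH$ be the space of smooth real functions on $\R^2$ with support in $B_2$.
For a pair $M=(M_0,M_1)$ of smooth real functions of $(\theta,b,c)\in\R\times\R^2\times\R^2$ which vanish for $\theta\notin I$, and for $h\in\cH$, set
\begin{align}\label{eq:T}
T_Mh(b)=\frac1{4\pi^2}\int_I\int_\R\int_{\R^2}e^{i\sigma\be(\theta)\cdot(b-c)}\bigl(M_1|\sigma|-iM_0\sgn\sigma\bigr)h(c)\,dc\,d\sigma\,d\theta.
\end{align}
Integration by parts shows that the innermost integral and its derivatives in $b$ decrease rapidly in $\sigma$.
Hence $T_Mh$ is smooth, and the substitution $\sigma\mapsto-\sigma$ shows that it is real.

\begin{lemma}\label{lem:T}
There is $\delta_0>0$ with the following property.
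If $M$ has support in $I\times B_2\times B_3$ and $\norm{M}_5<\delta_0$, then $1+T_M:\cH\to\cH$ is bijective.
On the set of these $M$, the mapping $(M,h)\mapsto(1+T_M)^{-1}h$ is smooth tame.
\end{lemma}

\begin{proof}
Put $|h|_k=\sum_{|\alpha|\leq k}\norm{\partial^\alpha h}_{L^2}$.
By Sobolev's inequality, we may use these norms on $\cH$ to check tameness.
We first show that
\begin{align}\label{eq:L2}
|T_Mh|_0\leq C\norm{M}_5|h|_0.
\end{align}
The part of \eqref{eq:T} with $|\sigma|\leq1$ has a kernel which is bounded by $C\norm{M}_0$ and supported in $B_2\times B_3$.
In the remaining part, insert
\begin{align*}
M_j(\theta,b,c)=\int_{\R^4}\widehat M_j(\theta,\xi,\eta)e^{i(\xi\cdot b+\eta\cdot c)}\,d\xi\,d\eta,
\qquad
|\widehat M_j|\leq\frac{C\norm{M}_5}{(1+\norm{\xi}+\norm{\eta})^{5}}.
\end{align*}
For fixed $(\xi,\eta)$, we obtain a Fourier multiplier, composed on the two sides with multiplication by $e^{i\xi\cdot b}$ and by $e^{i\eta\cdot c}$.
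On $I\times\{|\sigma|\geq1\}$, the mapping $(\theta,\sigma)\mapsto\sigma\be(\theta)$ is at most two-to-one and has Jacobian $|\sigma|$.
Therefore the multiplier is bounded by $2\sup_\theta(|\widehat M_0|+|\widehat M_1|)$.
Plancherel's theorem and integration in $(\xi,\eta)$ give \eqref{eq:L2}.

Integration by parts in $c$ gives
\begin{align*}
\partial_l(T_Mh)=T_M(\partial_lh)+T_{(\partial_{b_l}+\partial_{c_l})M}h\qquad(l=1,2).
\end{align*}
Together with \eqref{eq:L2} and interpolation, this shows that the bilinear mapping $(M,h)\mapsto T_Mh$ is tame.
Choose $\delta_0\leq1$ so that $C\delta_0\leq1/2$ in \eqref{eq:L2}.
Then, for every multi-index $\alpha$,
\begin{align}\label{eq:higher}
|\partial^\alpha T_Mh|_0\leq\frac12|\partial^\alpha h|_0+C_\alpha\sum_{j=1}^{|\alpha|}\norm{M}_{j+5}|h|_{|\alpha|-j}.
\end{align}
For given $k$ and $M$, it follows that $T_M$ has norm at most $3/4$ with respect to $\sum_{|\alpha|\leq k}\lambda^{|\alpha|}|\partial^\alpha h|_0$ if $\lambda>0$ is small.
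Thus the Neumann series converges in every norm $|\cdot|_k$, and $1+T_M$ is bijective on $\cH$.

Let $h+T_Mh=h'$, so that $|h|_0\leq2|h'|_0$.
For $1\leq j\leq k$ and any $\delta>0$, interpolation and Young's inequality give
\begin{align*}
\norm{M}_{j+5}|h|_{k-j}\leq C_k\bigl(\norm{M}_{k+5}|h|_0\bigr)^{j/k}|h|_k^{1-j/k}
\leq\delta|h|_k+C_{k,\delta}\norm{M}_{k+5}|h|_0.
\end{align*}
Summing \eqref{eq:higher} over $|\alpha|\leq k$ and taking $\delta$ small, we obtain the tame estimate
\begin{align*}
|h|_k\leq C_k\bigl(|h'|_k+\norm{M}_{k+5}|h'|_0\bigr).
\end{align*}
The resolvent identity now shows that the inverse is continuous, and that its derivative in the direction $\dot M$ is $-(1+T_M)^{-1}T_{\dot M}(1+T_M)^{-1}$.
By induction, the inverse is smooth tame.
\end{proof}

We now come to the linear problem behind the main theorems.
Fix a smooth function $\chi(t,y)$ with compact support in $(-2,2)\times(-6,6)\subset B_7$ which equals $1$ on $[-1.9,1.9]\times[-5,5]$.
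For $z=(Y,\rho_0,\rho_1)\in C^\infty(I\times B_4)^3$, define $L_z:C^\infty(B_7)\to C^\infty(B_1)$ by
\begin{align}\label{eq:L}
L_zu(b)=\int_I\Bigl(\rho_1(t,b)\,U_y(t,Y(t,b))+\rho_0(t,b)\,U(t,Y(t,b))\Bigr)dt,\qquad U=\chi u.
\end{align}
Here and below, $U_t$ and $U_y$ are the partial derivatives of $U$ in its first and second variables.

\begin{proposition}\label{prop:inverse}
Let $\rho_*$ be a positive smooth function on $I$, and set $z_*=(\be(t)\cdot b,\,0,\,\rho_*(t))$.
For $z$ in a neighborhood of $z_*$, the operator $L_z$ has a linear right inverse $\mathcal{V}_z$ such that $(z,h)\mapsto\mathcal{V}_zh$ is smooth tame.
\end{proposition}

\begin{proof}
Since $1.7>\pi/2$, there is a smooth function $\mu$ with support in $(-1.7,1.7)$ such that $\sum_{k\in\mathbb{Z}}\mu(t+k\pi)=1$.
Fourier inversion in polar coordinates says that
\begin{align}\label{eq:polar}
T_{(0,\mu(\theta))}h=h.
\end{align}
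Set $\nu=\mu/\rho_*$, extended by zero outside $I$.
Following Radon's inversion formula, for $h\in\cH$ we define
\begin{align*}
Q_zh(t,y)=\frac{\nu(t)}{4\pi^2}\int_\R\int_{\R^2}(-i\sgn\sigma)\,e^{i\sigma(y-Y(t,c))}h(c)\,dc\,d\sigma.
\end{align*}

For $z$ near $z_*$, the mapping $(t,c)\mapsto(t,Y(t,c),\be'(t)\cdot c)$ is an embedding of $I\times B_4$, since for $z=z_*$ it is a rotation on each slice.
Push the density $h(c)\,dc$ forward by this embedding and integrate out the last variable.
The resulting function $h^\flat(t,y)$, for $|t|\leq1.9$, is supported in $|y|\leq3$ and is smooth tame in $(z,h)$.
Now $Q_zh$ is $\nu(t)/2\pi$ times the Hilbert transform of $h^\flat$ in $y$.
The $C^k$ norm of this transform is at most $C_k\norm{h^\flat}_{k+2}$, as one sees by estimating the Fourier transform in $L^1$.
Hence $(z,h)\mapsto Q_zh\in C^\infty(B_7)$ is smooth tame.

Since $|Y|<5$ and $\supp\nu\subset(-1.7,1.7)$, the cutoff $\chi$ has no effect when we substitute $u=Q_zh$ in \eqref{eq:L}.
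Thus, for $b\in B_1$,
\begin{align}\label{eq:LQ}
L_zQ_zh(b)=\frac1{4\pi^2}\iiint e^{i\sigma(Y(t,b)-Y(t,c))}\nu\bigl(\rho_1|\sigma|-i\rho_0\sgn\sigma\bigr)h(c)\,dc\,d\sigma\,dt,
\end{align}
where $\nu=\nu(t)$ and $\rho_j=\rho_j(t,b)$.
We linearize the phase by Kuranishi's change of variables.
Write
\begin{align*}
\int_0^1\nabla_bY(t,c+s(b-c))\,ds=w(t,b,c)\,\be(\theta(t,b,c)),
\end{align*}
with $(w,\theta)$ close to $(1,t)$ in $C^1$.
Then $Y(t,b)-Y(t,c)=w\,\be(\theta)\cdot(b-c)$.
For fixed $(b,c)$, the mapping $t\mapsto\theta$ is a diffeomorphism of $I$ onto a neighborhood of $[-1.9,1.9]$, and it sends $\supp\mu$ into $(-1.8,1.8)$.
Using its inverse $t=t(\theta,b,c)$, set
\begin{align*}
A_j(\theta,b,c)=\frac{\nu(t)\rho_j(t,b)}{w(t,b,c)^{j+1}\,\partial_t\theta(t,b,c)}\qquad(j=0,1),
\end{align*}
and extend $A_j$ by zero to $|\theta|\geq1.9$.
Taking $(\theta,w\sigma)$ as new variables in \eqref{eq:LQ}, we obtain
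\begin{align}\label{eq:LQT}
L_zQ_zh=T_{(A_0,A_1)}h\quad\text{on }B_1.
\end{align}
To justify this step, insert a factor $\beta(\delta\sigma)$ in \eqref{eq:LQ}, where $\beta$ is smooth, compactly supported and equal to $1$ near $0$.
The integral is then absolutely convergent, and in the new variables the factor becomes $\beta(\delta\sigma/w)$.
Its derivatives in $c$ are bounded uniformly in $\delta$ and $\sigma$.
Hence the integral in $c$ decreases rapidly in $\sigma$, uniformly in $\delta$, and we may let $\delta\to0$.

Choose smooth functions $\zeta_1$ and $\zeta_2$ on $\R^2$ such that $\zeta_j=1$ on $B_j$ and $\supp\zeta_j\subset B_{j+1}$.
Set
\begin{align*}
M(z)=\zeta_1(b)\zeta_2(c)\bigl(A_0,\ A_1-\mu(\theta)\bigr).
\end{align*}
This pair is supported in $I\times B_2\times B_3$, is smooth tame in $z$, and vanishes at $z=z_*$.
By \eqref{eq:polar} and \eqref{eq:LQT}, we have $L_zQ_zh=(1+T_{M(z)})h$ on $B_1$.
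Finally, by \cite{Seeley} and a cutoff, there is a linear extension operator $\mathrm{Ext}:C^\infty(B_1)\to\cH$ which is bounded in every $C^k$ norm.
By Lemma~\ref{lem:T}, the operators
\begin{align*}
\mathcal{V}_z=Q_z\,(1+T_{M(z)})^{-1}\,\mathrm{Ext}
\end{align*}
have the required properties.
\end{proof}

\section{A persistent saddle connection in the plane}\label{sec:core}

For a smooth function $G$ on $\R^2$ and $\kappa\geq0$, consider the metric $dx^2+\kappa\,dG^2$.
It is Euclidean for $\kappa=0$, and it is the metric of the graph of $\varepsilon G$ for $\kappa=\varepsilon^2$.
The gradient of $G+\pi_a$ for this metric is
\begin{align}\label{eq:field}
\nabla G+a-\kappa\,\frac{\nabla G\cdot(\nabla G+a)}{1+\kappa\norm{\nabla G}^2}\,\nabla G.
\end{align}
On a bounded region, we also use \eqref{eq:field} for small negative $\kappa$.
The purpose of this section is to prove the following.

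\begin{proposition}\label{prop:core}
\begin{enumerate}[$(1)$]
\item
There are $r>0$, $\kappa_0>0$, a compact set $\Omega\subset\R^2$ and smooth functions $G_\kappa:\R^2\to\R$ $(0\leq\kappa\leq\kappa_0)$, uniformly bounded in $C^2$ on each compact set, with the following property.
Whenever $\norm{a}\leq r$, the function $G_\kappa+\pi_a$ has a saddle connection in $\Omega$ for the metric $dx^2+\kappa\,dG_\kappa^2$.
\item
For every closed set $K\subset B_1$, there are $r>0$ and a smooth function $G:\R^2\to\R$, equal to $\norm{x}^2$ outside a compact set, with the following property.
For every $b\in B_1$, the function $G+\pi_{rb}$ is a Morse function, and it has a saddle connection for the Euclidean metric if and only if $b\in K$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the model.}
Set
\begin{align*}
t_0=\frac{2\pi}3>2,\qquad R(t)=1+2\cos t,\qquad\Psi(t)=R(t)\be(t).
\end{align*}
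Then $R>0$ on $(-t_0,t_0)$, $R(\pm t_0)=0$ and $R'(\pm t_0)=\mp\sqrt3$.
The curve $\Psi|_{[-t_0,t_0]}$ is the outer loop of a lima\c{c}on.
What matters is that it begins and ends at the origin, while its direction $\be(t)$ makes more than a half turn.

We have $\norm{\Psi'}^2=5+4\cos t>0$.
Write $N=\Psi'/\norm{\Psi'}=\be(\omega)$ with a smooth function $\omega(t)$.
Then
\begin{align*}
\omega'=\frac{R^2+2R'^2-RR''}{R^2+R'^2}=\frac{9+6\cos t}{5+4\cos t}>0.
\end{align*}
Consider the logarithmic spiral $\gamma=\exp(\omega)\,\be(\omega-3\pi/4)$.
It is embedded, because $\norm{\gamma}$ is strictly increasing, and
\begin{align*}
\gamma'=v\tau,\qquad v=\sqrt2\,\omega'\exp(\omega)>0,\qquad\tau=\be(\omega-\pi/2).
\end{align*}
Thus $N$ is a unit normal of $\gamma$, and $N'=-\omega'\tau$.
Let $\Gamma=\gamma((-t_0,t_0))$.
Near its closure $\overline\Gamma$, we use the coordinates $(t,y)$ given by $x=\gamma(t)+yN(t)$.
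In these coordinates the Euclidean metric is $J^2dt^2+dy^2$, where $J=v-\omega'y$.
Define
\begin{align}\label{eq:model}
G_*(t,y)=\varphi(t)+\frac12q(t)y^2,\qquad\varphi'=\frac{v^2R}{\norm{\Psi'}},\qquad q=-\frac{R'}{\norm{\Psi'}}.
\end{align}
The critical points of $G_*$ near $\overline\Gamma$ are $p^\pm=\gamma(\pm t_0)$.
The Hessian at $p^\pm$ in the frame $(\tau,N)$ is $\mp\operatorname{diag}(1,-1)$.
Along $\Gamma$, the gradient is a positive multiple of $\tau$.
Hence $\Gamma$ is a saddle connection from $p^-$ to $p^+$.

Keeping $G_*$ unchanged near $\overline\Gamma$, extend it to a Morse function on $\R^2$ which equals $\norm{x}^2$ outside a compact set.
We may assume that $\Gamma$ is its only saddle connection, by the following standard argument.
If $\Gamma'$ is another one, take a small box around a point of $\Gamma'$ which is bounded by two orbits and two level curves and meets no other separatrix.
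Add to $G_*$ a small multiple of the signed distance to $\Gamma'$, multiplied by a nonnegative bump function which is supported in the box and positive at the chosen point.
By the variational equation, the orbit entering the box along $\Gamma'$ now leaves it at a point outside $\Gamma'$.
No orbit returns to the box, since the function increases along orbits.
So $\Gamma'$ is destroyed and no new connection appears.
We repeat this finitely many times.

\smallskip
\emph{Step 2: the splitting vanishes to first order.}
For small $(a,\kappa)$, the field \eqref{eq:field} with $G=G_*$ has saddles $p^\pm(a)$ near $p^\pm$.
By the stable manifold theorem with parameters, the unstable manifold of $p^-(a)$ contains a graph $y=y^-(t,a,\kappa)$ over a neighborhood of $[-t_0,-2]$.
Likewise, the stable manifold of $p^+(a)$ contains a graph $y=y^+(t,a,\kappa)$ over a neighborhood of $[2,t_0]$.
These graphs pass through the saddles, and $y^\pm$ are smooth in all variables.
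For $a=0$, the field \eqref{eq:field} is a positive multiple of $\nabla G_*$, so $y^\pm(t,0,\kappa)=0$.

For $\kappa=0$, the invariance of the graphs means that
\begin{align*}
J^{-2}(\partial_tG_*+J\,a\cdot\tau)\,\partial_ty^\pm=\partial_yG_*+a\cdot N\quad\text{on }y=y^\pm.
\end{align*}
Let $\eta^\pm(t)$ be the derivative of $y^\pm(t,a,0)$ at $a=0$ in the direction $b\in\R^2$.
Differentiation gives $v^{-2}\varphi'(\eta^\pm)'=q\eta^\pm+b\cdot N$.
By \eqref{eq:model}, this is the equation
\begin{align*}
(R\eta^\pm)'=\Psi'\cdot b.
\end{align*}
Both $R\eta^\pm$ and $\Psi$ vanish at $\pm t_0$, so $\eta^\pm(t)=\be(t)\cdot b$.
Consequently, the functions $Y^\pm(b,r,\kappa)=r^{-1}y^\pm(\pm2,rb,\kappa)$ extend smoothly to $r=0$, and
\begin{align}\label{eq:ends}
Y^\pm(b,0,0)=\be(\pm2)\cdot b.
\end{align}

\smallskip
\emph{Step 3: the rescaled splitting.}
Let $(r,\kappa,u)$ be near the origin of $\R^2\times C^\infty(B_7)$, and put $U=\chi u$.
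For $r\neq0$, set
\begin{align}\label{eq:G}
G=G_*+r^2U(t,y/r).
\end{align}
This is a smooth function on $\R^2$, which agrees with $G_*$ outside a compact subset of the strip $\{|t|<2,\ |y|<6|r|\}$.

Let $\Theta(t,y,a,\kappa,P_1,P_2)$ be the slope $dy/dt$ of the vector \eqref{eq:field} when $dG$ is replaced by $dG_*+P_1\,dt+P_2\,dy$.
Since $\varphi'>0$ on $I$, this is a smooth function for $t\in I$ and small values of the other variables.
It satisfies $\Theta(t,0,0,\kappa,0,0)=0$ and
\begin{align}\label{eq:Theta}
\Theta|_{\kappa=0}=\frac{J^2(qy+P_2+a\cdot N)}{\varphi'+\frac12q'y^2+P_1+J\,a\cdot\tau}.
\end{align}
For $a=rb$ with $b\in B_4$, the orbits of \eqref{eq:field} in the strip are the graphs $y=rY(t)$ with $Y'=\Lambda_{r,\kappa,u}(t,Y,b)$, where
\begin{align*}
\Lambda_{r,\kappa,u}(t,Y,b)=r^{-1}\Theta\bigl(t,rY,rb,\kappa,r^2U_t(t,Y),rU_y(t,Y)\bigr).
\end{align*}
As a function of $(t,Y,b,r,\kappa,U_t,U_y)$, the right-hand side extends smoothly to $r=0$.
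Hence $\Lambda_{r,\kappa,u}\in C^\infty(I\times[-6,6]\times B_4)$ is smooth tame in $(r,\kappa,u)$ on a full neighborhood of the origin.
By \eqref{eq:model} and \eqref{eq:Theta},
\begin{align}\label{eq:limit}
\Lambda_{0,0,u}(t,Y,b)=\frac{-R'Y+\Psi'\cdot b+\norm{\Psi'}\,U_y(t,Y)}{R}.
\end{align}

Let $Y(t,b)$ be the solution with $Y(-2,b)=Y^-(b,r,\kappa)$.
At $(r,\kappa,u)=0$, we have $Y(t,b)=\be(t)\cdot b$ by \eqref{eq:ends} and \eqref{eq:limit}.
By Lemma~\ref{lem:ode}, the function
\begin{align*}
S(r,\kappa,u)=\bigl(Y(2,\cdot)-Y^+(\cdot,r,\kappa)\bigr)\big|_{B_1}\in C^\infty(B_1)
\end{align*}
is defined and smooth tame near the origin, and $S(0,0,0)=0$.

For $r\neq0$, let $\Gamma^-_b$ and $\Gamma^+_b$ be the separatrices of $G+\pi_{rb}$ which continue $\Gamma$ at $p^-(rb)$ and at $p^+(rb)$, respectively.
They pass through the points $(2,rY(2,b))$ and $(2,rY^+(b,r,\kappa))$.
Thus, if $S(r,\kappa,u)(b)=0$, they coincide and form a saddle connection near $\overline\Gamma$.

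\smallskip
\emph{Step 4: prescribing the splitting.}
Let $\lambda_1(t,b)$ and $\lambda_2(t,b)$ be the partial derivatives of the expression for $\Lambda_{r,\kappa,u}$ with respect to $U_t$ and $U_y$, evaluated along $Y$.
Put $E=E(2,t,b)$ and $\dot U=\chi\dot u$.
By \eqref{eq:variation},
\begin{align*}
(D_uS\,\dot u)(b)=\int_IE\,\bigl(\lambda_1\dot U_t(t,Y)+\lambda_2\dot U_y(t,Y)\bigr)\,dt.
\end{align*}
Substitute $\dot U_t(t,Y)=\frac{d}{dt}\dot U(t,Y)-\dot U_y(t,Y)\,\partial_tY$ and integrate by parts.
There are no boundary terms, since $\chi$ vanishes near $t=\pm2$.
We obtain $D_uS=L_z$, where
\begin{align*}
z=\bigl(Y,\ -\partial_t(E\lambda_1),\ E(\lambda_2-\lambda_1\partial_tY)\bigr)
\end{align*}
is smooth tame in $(r,\kappa,u)$.
At the origin, \eqref{eq:limit} gives $\lambda_1=0$, $\lambda_2=\norm{\Psi'}/R$ and $E=R(t)/R(2)$.
Hence $z=z_*$ there, with $\rho_*=\norm{\Psi'}/R(2)>0$.

By Proposition~\ref{prop:inverse}, near the origin the derivative of $P(r,\kappa,u)=(r,\kappa,S(r,\kappa,u))$ has the smooth tame right inverse
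\begin{align*}
(\dot r,\dot\kappa,h)\mapsto\bigl(\dot r,\ \dot\kappa,\ \mathcal{V}_z(h-\dot r\,\partial_rS-\dot\kappa\,\partial_\kappa S)\bigr).
\end{align*}
Theorem~\ref{thm:NM} therefore gives a continuous mapping $(r,\kappa,h)\mapsto u(r,\kappa,h)\in C^\infty(B_7)$, defined near the origin of $\R^2\times C^\infty(B_1)$, such that
\begin{align}\label{eq:solved}
S(r,\kappa,u(r,\kappa,h))=h,\qquad u(0,0,0)=0.
\end{align}

\smallskip
\emph{Step 5: conclusion.}
Fix small $r>0$ and $\kappa_0>0$, and let $G_\kappa$ be the function \eqref{eq:G} with $u=u(r,\kappa,0)$.
It depends continuously on $\kappa\in[0,\kappa_0]$ in the $C^\infty$ topology, and its splitting vanishes on $B_1$ by \eqref{eq:solved}.
This proves (1).

For (2), choose $h_K\in C^\infty(B_1)$ with zero set $K$.
Let $\kappa=0$, and let $G$ be the function \eqref{eq:G} with $u=u(r,0,rh_K)$.
We have $\norm{G-G_*}_2\leq C\norm{u}_2$, which tends to $0$ as $r\to0$.
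Hence, for small $r>0$ and all $b\in B_1$, the function $G+\pi_{rb}$ is a Morse function whose critical points are the continuations of those of $G_*$.

Apart from $\Gamma$, each outgoing separatrix of $G_*$ tends to a local maximum or to infinity, and each incoming separatrix comes from a local minimum.
These properties persist for small $r$, since the gradient points outward outside a fixed disc.
Therefore $G+\pi_{rb}$ has a saddle connection if and only if $\Gamma_b^-=\Gamma_b^+$.
This holds for $b\in K$ by \eqref{eq:solved}.

If $b\notin K$, the two separatrices pass through distinct points of $\{t=2\}$ at distance $O(r)$ from $\gamma(2)$.
The values of $G+\pi_{rb}$ at these points differ by $O(r)$.
On a fixed disc around $\gamma(2)$, the coordinate $t$ increases along orbits and the gradient is bounded away from zero.
An orbit from one of the points to the other would have to leave this disc, and the function would increase along it by at least a positive constant independent of $r$.
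This is impossible for small $r$.
Hence $\Gamma_b^-\neq\Gamma_b^+$, which proves (2).
\end{proof}

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:closed}}\label{sec:linear}

From now on, we write points of $\R^n$ as $x=(x',x'')\in\R^2\times\R^{n-2}$, and similarly $a=(a',a'')$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $G_0$, $r$ and $\Omega$ be as in Proposition~\ref{prop:core}~(1), with $\kappa=0$.
Choose $\lambda>0$ such that $\lambda^{-1}\Omega\subset B_{1/5}$.
Let $\beta$ be a smooth function on $\R^n$ which is supported in the open unit ball and equals $1$ on the ball of radius $1/2$.
Set
\begin{align*}
H(x)=\beta(x)\left(\frac{G_0(\lambda x')}{\lambda r}+2\norm{x''}^2\right).
\end{align*}
Let $\norm{a}\leq1$.
In the open ball of radius $1/2$, the plane $x''=-a''/4$ is invariant under the gradient field of $H+\pi_a$.
On this plane, the field is $r^{-1}\nabla(G_0+\pi_{ra'})(\lambda x')$, and the Hessian is positive definite in the normal directions.
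Hence $H+\pi_a$ has a saddle connection whose closure lies in this ball.

Cover $V$ by compact sets $K_1,K_2,\ldots$ having open neighborhoods $V_j$ which are relatively compact in $V$ and form a locally finite family.
Choose $\delta_j>0$ with
\begin{align*}
\delta_j\sup(|H|+\norm{\nabla H})<\tfrac12\inf_{V_j}\varepsilon.
\end{align*}
Choose a finite set $Z_j\subset V_j$ such that the open balls of radius $\delta_j$ centered at the points of $\nabla g_0(Z_j)$ cover $\nabla g_0(K_j)$.
This property survives small displacements of the points, so we may take the sets $Z_j$ pairwise disjoint.
Their union is locally finite.
Hence we can surround its points $p\in Z_j$ by pairwise disjoint closed balls contained in the respective $V_j$, with arbitrarily small radii $s_p\leq1$.

Let $\ell_p$ be the first order Taylor polynomial of $g_0$ at $p$.
On the ball around $p\in Z_j$, define
\begin{align*}
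g(x)=g_0(x)+\beta\Bigl(\frac{x-p}{s_p}\Bigr)\bigl(\ell_p(x)-g_0(x)\bigr)+\delta_js_pH\Bigl(\frac{x-p}{s_p}\Bigr),
\end{align*}
and put $g=g_0$ elsewhere.
The second term is $O(s_p)$ in $C^1$, so the required inequality holds if the radii are small.
For $\norm{x-p}<s_p/2$, up to an additive constant,
\begin{align*}
(g+\pi_a)(x)=\delta_js_p\,(H+\pi_{\tilde a})\Bigl(\frac{x-p}{s_p}\Bigr),\qquad\tilde a=\frac{a+\nabla g_0(p)}{\delta_j}.
\end{align*}
If $g_0+\pi_a$ has a critical point in $K_j$, then $-a\in\nabla g_0(K_j)$, so $\norm{\tilde a}<1$ for some $p\in Z_j$.
Thus $g+\pi_a$ has a saddle connection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $\varrho$ be the radius of $B$.
Apply Proposition~\ref{prop:core}~(2) to $\varrho^{-1}K$ and set $g=(\varrho/r)G$.
Then $g+\pi_a=(\varrho/r)(G+\pi_{ra/\varrho})$, and the assertion follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:height}}\label{sec:height}

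We first construct a piece of hypersurface with slope $O(\varepsilon)$ which takes care of a cone of directions of angle comparable to $\varepsilon$.

\begin{lemma}\label{lem:patch}
Let $n\geq2$.
There are positive constants $r$, $\varrho$, $C$ and, for all small $\varepsilon>0$, smooth functions $H_\varepsilon:\R^n\to\R$ with support in $\{\norm{x}<2\varrho\}$ and $\norm{H_\varepsilon}_2\leq C$, with the following property.
Whenever $\norm{a}\leq r$, the function $H_\varepsilon+\pi_a$ has a saddle connection for the metric $dx^2+\varepsilon^2dH_\varepsilon^2$ whose closure lies in $\{\norm{x}<\varrho\}$.
\end{lemma}

\begin{proof}
Take $r$, $\Omega$ and $G=G_{\varepsilon^2}$ from Proposition~\ref{prop:core}~(1).
Choose $\varrho$ such that $\Omega\times\{\norm{x''}\leq2r\}$ lies in $\{\norm{x}<\varrho\}$.
Let $\beta$ be a smooth function which equals $1$ on this ball and has support in $\{\norm{x}<2\varrho\}$.
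With $G=G(x')$, set
\begin{align*}
H_\varepsilon
=\beta\,\frac{\sqrt{(1+\varepsilon^2G)^2-\varepsilon^2\norm{x''}^2}-1}{\varepsilon^2}
=\beta\,\frac{2G+\varepsilon^2G^2-\norm{x''}^2}{1+\sqrt{(1+\varepsilon^2G)^2-\varepsilon^2\norm{x''}^2}}.
\end{align*}
The second expression shows that $\norm{H_\varepsilon}_2$ is bounded.
If $n=2$, then $H_\varepsilon=\beta G$ and we are done.

Let $n\geq3$, and put $w=(x'',\varepsilon^{-1}+\varepsilon H_\varepsilon)\in\R^{n-1}$.
On $\{\norm{x}<\varrho\}$, we have $\norm{w}=\varepsilon^{-1}+\varepsilon G(x')$, so the graph of $\varepsilon H_\varepsilon$ is a piece of a hypersurface of revolution.
Use the coordinates $x'$ and $\vartheta=w/\norm{w}\in S^{n-2}$.
Put $\lambda=\norm{(\varepsilon a'',1)}\geq1$ and $\vartheta_0=(\varepsilon a'',1)/\lambda$.
Then the metric is
\begin{align*}
(dx')^2+\varepsilon^2dG^2+(\varepsilon^{-1}+\varepsilon G)^2d\vartheta^2,
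\end{align*}
and, up to an additive constant,
\begin{align*}
H_\varepsilon+\pi_a=a'\cdot x'+\lambda\bigl(\varepsilon^{-2}+G(x')\bigr)\,\vartheta_0\cdot\vartheta.
\end{align*}
Since $\vartheta_0\cdot\vartheta$ has a nondegenerate maximum at $\vartheta_0$, the surface $\vartheta=\vartheta_0$ is invariant under the gradient field.
On this surface, the metric is $(dx')^2+\varepsilon^2dG^2$ and the function is $\lambda(G+\pi_{a'/\lambda})$ plus a constant.
Moreover, $x''=(1+\varepsilon^2G)a''/\lambda$ there, so the part of the surface over $\Omega$ lies in $\{\norm{x}<\varrho\}$.
By Proposition~\ref{prop:core}~(1), this part contains an orbit joining two saddles of the restricted function.
At both saddles, the full Hessian is block diagonal with a negative definite block in $\vartheta$.
Hence both are nondegenerate critical points of index $n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
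Since $X$ is compact, the codimension $d=m-n$ is positive.
Give $X$ the metric induced by $f$.
For $p\in X$, let $T_p=df_p(T_pX)\subset\R^m$, let $N_p$ be its orthogonal complement, and let $a^p$ be the orthogonal projection of $a\in\R^m$ to $T_p$.
Let $r$, $\varrho$, $H_\varepsilon$ and $\beta$ be as in Lemma~\ref{lem:patch} and its proof.

First, we choose the places at which $f$ will be modified.
Let $\delta=c_1\varepsilon$, where the constant $c_1>0$ is fixed below, and take a maximal $\delta$-separated subset $\{p_j\}$ of $X$.
For each $j$, choose an orthonormal basis $\nu_{j1}^0,\ldots,\nu_{jd}^0$ of $N_{p_j}$.
Along one geodesic from $p_j$, take the points $p_{jl}$ at distance $l\delta/4d$ from $p_j$, for $l=1,\ldots,d$.
Let $\nu_{jl}$ be the normalized projection of $\nu^0_{jl}$ to $N_{p_{jl}}$.
For small $\varepsilon$, the points $p_{jl}$ are $(\delta/4d)$-separated and $\nu_{jl}=\nu_{jl}^0+O(\delta)$.

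Let $a$ be a unit vector.
At a maximum point $p$ of $\pi_a\circ f$, we have $a\in N_p$.
Choose $p_j$ within distance $\delta$ of $p$.
The tangential components of $a$ at $p_j$ and at the points $p_{jl}$ have norm at most $C_f\delta$, where $C_f$ depends only on $f$.
Hence $|a\cdot\nu_{jl}|\geq1/(2\sqrt d)$ for some $l$, if $\varepsilon$ is small.
Fix $c_1$ with $C_fc_1\leq r/(2\sqrt d)$, and relabel the pairs $(p_{jl},\nu_{jl})$ as $(q_i,\nu_i)$.
We have shown that for every $a\neq0$ there is an index $i$ with
\begin{align}\label{eq:cone}
a\cdot\nu_i\neq0,\qquad\norm{a^{q_i}}\leq r\varepsilon\,|a\cdot\nu_i|.
\end{align}

Next, we modify $f$.
Identify $T_{q_i}$ isometrically with $\R^n$.
By compactness, there are charts centered at the points $q_i$, defined on a ball of fixed radius, in which
\begin{align*}
f(\xi)=f(q_i)+\xi+\psi_i(\xi),\qquad\xi\in T_{q_i},\quad\psi_i(\xi)\in N_{q_i}.
\end{align*}
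Here $\psi_i(0)=0$ and $d\psi_i(0)=0$.
The mappings $\psi_i$, and the changes of coordinates between these charts and a fixed finite atlas, are uniformly bounded in $C^2$.
Let $s=c_2\varepsilon$, with a constant $c_2>0$ so small that the chart balls $\{\norm{\xi}\leq2\varrho s\}$ are pairwise disjoint.
On the $i$-th ball, define
\begin{align*}
f_\varepsilon(\xi)=f(q_i)+\xi+\bigl(1-\beta(\xi/s)\bigr)\psi_i(\xi)+\varepsilon s\,H_\varepsilon(\xi/s)\,\nu_i,
\end{align*}
and put $f_\varepsilon=f$ elsewhere.
Then $f_\varepsilon$ is smooth, and
\begin{align*}
\norm{f_\varepsilon-f}_{C^k}=O(s^{2-k}+\varepsilon s^{1-k})=O(\varepsilon^{2-k})\qquad(k=0,1,2).
\end{align*}
By interpolation, $\norm{f_\varepsilon-f}_{C^{1,\alpha}}=O(\varepsilon^{1-\alpha})$.
This proves (2).
Since immersions and embeddings of $X$ are open in the $C^1$ topology, $f_\varepsilon$ is an immersion (resp., an embedding) for small $\varepsilon$.

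Finally, let $a\neq0$, and choose $i$ as in \eqref{eq:cone}.
In the coordinate $x=\xi/s$, on $\{\norm{x}<\varrho\}$, the metric induced by $f_\varepsilon$ is $s^2(dx^2+\varepsilon^2dH_\varepsilon^2)$.
On the same ball, up to an additive constant,
\begin{align*}
\pi_a\circ f_\varepsilon=\varepsilon s\,(a\cdot\nu_i)\,(H_\varepsilon+\pi_{\tilde a}),\qquad\tilde a=\frac{a^{q_i}}{\varepsilon\,(a\cdot\nu_i)}.
\end{align*}
We have $\norm{\tilde a}\leq r$ by \eqref{eq:cone}.
Hence $\pi_a\circ f_\varepsilon$ has a saddle connection by Lemma~\ref{lem:patch}, which proves (1).
\end{proof}

\end{document}
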